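\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xs}{x^{\star}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hd}[2]{\medskip\noindent\textbf{(#1)~\textit{#2.}}}

\title{Variance-Reduced Forward-Reflected-Backward Splitting with Arbitrary Bias:
Random Pauses and Optimal Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
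\maketitle

\begin{abstract}
General variance-reduction frameworks for inclusions with a weak-Minty solution impose two conditions on the estimator: a recursion for the size of its error, with decay rate $\kappa$ and movement constant $\Theta$, and an identity for its conditional mean.
We ask whether the identity is needed, and show that the answer depends on whether the method may randomize its queries.
First, a forward-reflected-backward splitting method that pauses at random removes any bias, including an adaptive adversarial one.
It keeps the $\Oc(1/k)$ rate for the squared residual.
Second, no deterministic method keeps this rate for any $\Theta>0$; the best possible order is $\ln(k)/k$.
Third, we find the optimal number of estimator calls, up to absolute constants and for small $\epsilon$.
It is $L^2R^2\epsilon^{-2}[1+\kappa^{-1}\ln(1+\kappa\Lambda)]$, where $L$ is the Lipschitz constant and $R$ bounds the initial distance.
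Here $\Lambda=(\Theta/(\kappa L^2))^{1/3}$ for unbiased estimators.
For arbitrary bias, $\Lambda=(\Theta/(\kappa^2L^2))^{1/3}$ for randomized methods and $\Lambda=\sqrt{\Theta/\kappa}\,R/\epsilon$ for deterministic ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

\hd{a}{Problem statement and assumptions}
We study the composite inclusion
\begin{equation}\label{eq:CI}
\text{find } \xs\in\R^p \text{ with } 0\in G\xs+T\xs. \tag{CI}
\end{equation}
The mapping $T:\R^p\rightrightarrows\R^p$ is known, whereas $G:\R^p\to\R^p$ is seen only through a variance-reduced estimator.
A starting point $x^0$ is given.

\begin{assumption}\label{as:A}
The following hold for given $L,R>0$.
\begin{itemize}
\item[(a)] $G$ is $L$-Lipschitz continuous.
\item[(b)] There are $\rho\in[0,\frac1{32L}]$ and a solution $\xs$ with $\nm{x^0-\xs}\le R$ such that
$\ip{Gx+\xi,x-\xs}\ge-\rho\nm{Gx+\xi}^2$ whenever $\xi\in Tx$.
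\item[(c)] For $\eta:=\frac1{4L}$, the resolvent $(\mathbb I+\eta T)^{-1}$ has a measurable selection $J_{\eta T}$ defined on $\R^p$.
\end{itemize}
\end{assumption}

Part (b) is the weak-Minty condition of \cite{DDJ}.
When $\rho=0$, we call $\xs$ a Minty solution.

A method submits queries $x^0,x^1,\dots$, and we set $x^{-2}=x^{-1}:=x^0$.
At call $k$ it receives
\[
\widetilde S^k=S^k+e^k,\qquad S^k:=(1+\beta)Gx^k-\beta Gx^{k-1}.
\]
The parameter $\beta\in\{0,1\}$ is fixed.
The value $\beta=1$ gives the forward-reflected direction, and $\beta=0$ gives the operator value.
All results hold for both.
We write $\E_k$ for the expectation given everything that precedes answer $k$, including $x^k$.

\begin{definition}\label{de:est}
Let $\kappa\in(0,\frac12]$ and $\Theta>0$.
An estimator is a \emph{$(\kappa,\Theta)$-estimator} if, for every method, it generates with each answer a random variable $\Delta_k\ge0$ such that, with $\Delta_{-1}:=0$,
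\begin{equation}\label{eq:V}
\E_k\nm{e^k}^2\le\E_k\Delta_k\le(1-\kappa)\Delta_{k-1}
+\Theta\big(\nm{x^k-x^{k-1}}^2+\nm{x^{k-1}-x^{k-2}}^2\big). \tag{V}
\end{equation}
It is \emph{$\tau$-mean-reverting}, for $\tau\in(0,1]$, if in addition
\begin{equation}\label{eq:M}
\E_k e^k=(1-\tau)e^{k-1}\qquad(k\ge1). \tag{M}
\end{equation}
It is \emph{unbiased} if \eqref{eq:M} holds with $\tau=1$.
\end{definition}

Conditions \eqref{eq:V} and \eqref{eq:M} together are Definitions~3.1 and~4.1 of Tran-Dinh and Nguyen-Trung \cite{TN}, with two simplifications.
We merge their two movement constants into one.
We also set their additive term $\delta_k$ to zero, as it is for their finite-sum estimators; see Remark~\ref{re:delta}.

\hd{b}{Motivation and goals}
In \cite{TN}, the forward-reflected-backward splitting (FRBS) method of \cite{MT} is run with such estimators.
It has an $\Oc(1/k)$ rate if \eqref{eq:M} holds and $\Theta\lesssim\tau^2\kappa L^2$.
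The identity \eqref{eq:M} is what allows the bias terms in that proof to telescope.
It is also rigid.
Stale evaluations and greedy compression satisfy \eqref{eq:V}, but their errors obey no such identity.

In smooth nonconvex minimization, \eqref{eq:M} is not needed.
Gradient descent keeps its usual complexity under \eqref{eq:V} alone when $\Theta\lesssim\kappa L^2$; this is how the proofs in \cite{PAGE,EF21} work.
We therefore ask:
\begin{quote}
\emph{Can \eqref{eq:CI} be solved at the $\Oc(1/k)$ rate from \eqref{eq:V} alone, and what exactly does an arbitrary bias cost?}
\end{quote}

\hd{c}{Challenges}
Progress on \eqref{eq:CI} is measured by the distance to $\xs$.
A step at residual $\epsilon$ gains about $\epsilon^2/L^2$ in squared distance, while a biased error $e$ can lose $R\nm{e}/L$.
A direct argument thus needs $\nm e\lesssim\epsilon^2/(LR)$.
However, \eqref{eq:V} permits errors proportional to the step length $\epsilon/L$.
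A lower bound faces the opposite difficulty.
Errors much smaller than the residual must stall every method, including methods that slow down or stop until the error decays.

\hd{d}{Our contributions}
Define
\[
\Mc(\Lambda):=1+\tfrac1\kappa\ln(1+\kappa\Lambda),\qquad\text{so that}\qquad
1+\ln(1+\Lambda)\le\Mc(\Lambda)\le1+\Lambda .
\]
For $L^2R^2/\epsilon^2\gtrsim1/\kappa$, we prove that the optimal number of calls is of order $L^2R^2\epsilon^{-2}\Mc(\Lambda)$, with $\Lambda$ as follows (Theorems~\ref{th:upper} and~\ref{th:lower}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Estimators & Methods & $\Lambda$\\
\midrule
unbiased & deterministic or randomized & $\Lambda_{\rm u}:=(\Theta/(\kappa L^2))^{1/3}$\\
\eqref{eq:V} only & randomized & $\Lambda_{\rm r}:=(\Theta/(\kappa^2L^2))^{1/3}$\\
\eqref{eq:V} only & deterministic & $\Lambda_{\rm d}:=\sqrt{\Theta/\kappa}\;R/\epsilon$\\
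\bottomrule
\end{tabular}
\end{center}
Three consequences answer our question.
\begin{itemize}
\item[(i)] Randomized methods do not need \eqref{eq:M}.
Random pauses turn every $(\kappa,\Theta)$-estimator into an unbiased one, without access to its internal state.
\item[(ii)] An arbitrary bias costs exactly one factor of $\kappa$.
The complexity $\Oc(L^2R^2\epsilon^{-2})$ is attainable if and only if $\Theta\lesssim\kappa^2L^2$.
For unbiased estimators, the threshold is $\Theta\lesssim\kappa L^2$.
\item[(iii)] Deterministic methods do need more than \eqref{eq:V}.
For any fixed $\Theta>0$, their optimal complexity is of order $\kappa^{-1}L^2R^2\epsilon^{-2}\ln(1/\epsilon)$ as $\epsilon\to0$.
The lower bound covers the scheme of \cite{TN} with any stepsizes, since its queries are functions of the answers.
\end{itemize}

\noindent\textbf{Comparison.}
Our upper bounds also improve the known ones when \eqref{eq:M} holds.
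For $\tau\ge\kappa$, the condition $\Theta\lesssim\tau^2\kappa L^2$ of \cite[Theorem~4.1]{TN} becomes $\Theta\lesssim\tau\kappa L^2$.
For unbiased estimators with $\Theta\gg\kappa L^2$, \cite[Theorem~3.1]{NNT} shrinks the stepsize.
That multiplies the complexity by $\Theta/(\kappa L^2)$ and narrows the range of $\rho$.
We pay at most the cube root of this factor, and our range of $\rho$ is fixed and contains both ranges in \cite{TN}.

Our lower bounds concern classes of estimators.
A particular estimator may allow a faster method.
We do not determine the optimal dependence on $\tau$ when $\tau<1$.

\hd{e}{Related work}

(i)~\textbf{Classes of estimators for \eqref{eq:CI}.}
Unbiased classes under the weak-Minty condition appear in \cite{TD,TN,NNT}.
Biased classes without \eqref{eq:M} have been treated under stronger structure, namely co-coercivity \cite{stale} or a strengthened form of co-hypomonotonicity \cite{VFOG}.
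Contractive compression under the Minty condition is studied in \cite{MASHA}, by an error-feedback method that knows the compression error.
Relative errors in the extragradient method are studied in \cite{Vasin}.

(ii)~\textbf{Debiasing by random truncation.}
The formula used during our pauses is the randomized telescoping sum of McLeish \cite{McL} and Rhee and Glynn \cite{RG}.
The closest use for \eqref{eq:CI} is \cite{AKW}, where it reduces the bias of resolvents computed from an unbiased oracle.
It is applied to compressors in \cite{ZHL}.
Here the levels are successive answers of an adaptive black box, and only a fraction of the iterations need to pause.

(iii)~\textbf{Lower bounds.}
We use resisting oracles \cite{NY}, zero-chains \cite{CDHS} and their probabilistic version \cite{ACD}, and the perceptron argument \cite{Nov}.
Lemma~\ref{le:trap} adapts the path constructions of Lin and Sternfeld \cite{LS} and of Hirsch, Papadimitriou and Vavasis \cite{HPV}.
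We know of no earlier lower bound that treats the recursion \eqref{eq:V} itself as the oracle.

\hd{f}{Paper organization}
Section~\ref{sec:frame} gives the FRBS framework and two key estimates.
Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.
The appendix proves two geometric lemmas.

\hd{g}{Notation and basic concepts}
The symbols $\Oc$, $\lesssim$ and $\asymp$ hide only absolute constants.
We write $s_+:=\max\{s,0\}$, entrywise for vectors.
By concavity, $\Mc(c\Lambda)\le c\Mc(\Lambda)$ for $c\ge1$.

A method knows $L,R,\epsilon,\kappa,\Theta$, and also $\tau$ when \eqref{eq:M} is assumed.
Between calls it may toss coins that are independent of the past.
The estimator may see these coins once they are tossed.
The method is \emph{deterministic} if its queries and its stopping time are functions of the answers.
It outputs one of its queries $\bar x$, possibly chosen at random, together with $\bar\xi\in T\bar x$.
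It \emph{solves} a class of estimators if $\E\nm{G\bar x+\bar\xi}^2\le\epsilon^2$ in every dimension, for every problem satisfying Assumption~\ref{as:A} and every estimator in the class.
Its \emph{complexity} is the supremum of the expected number of calls.

\section{An Inexact Forward-Reflected-Backward Framework with Pauses}\label{sec:frame}

\hd{a}{The proposed method}
We distinguish the iterates $z^t$ from the queries $x^k$.
Fix integers $m,N\ge1$.
The first call is exact by \eqref{eq:V}, so we set $z^0:=x^0$ and $g^{-1}=g^0:=Gx^0$.
For $t=1,\dots,N$, perform four steps.
\begin{enumerate}
\item \emph{Update.} Set
\begin{equation}\label{eq:alg}
z^t:=J_{\eta T}\big(z^{t-1}-\eta(2g^{t-1}-g^{t-2})\big), \tag{PFRBS}
\end{equation}
and $\xi^t:=\eta^{-1}(z^{t-1}-z^t)-2g^{t-1}+g^{t-2}\in Tz^t$.
\item \emph{Move.} Query $z^{t-1}+\frac im(z^t-z^{t-1})$ for $i=1,\dots,m$.
\item \emph{Rest.} Query $z^t$ another $m+1$ times. Let $k_t$ be the index of the last of these calls.
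\item \emph{Read.} Form an estimate $g^t$ of $Gz^t$, possibly after further calls at $z^t$.
\end{enumerate}
The output is $(z^t,\xi^t)$ with $t$ uniform on $\{1,\dots,N\}$.
Section~\ref{sec:upper} specifies the last step.

\hd{b}{Equivalent representation and key estimates}
Put
\[
r^t:=g^t-Gz^t,\quad w^t:=Gz^t+\xi^t,\quad \hat w^t:=g^{t-1}+\xi^t,\quad d^t:=Gz^t-g^{t-1},
\]
and $y^t:=z^{t-1}-\eta(g^{t-1}-g^{t-2})$.
Then $r^0=d^0=0$ and $y^1=x^0$.
For $t\ge1$, we have $w^t=\hat w^t+d^t$, and \eqref{eq:alg} gives
\begin{equation}\label{eq:rep}
y^t=z^t+\eta\hat w^t,\quad y^{t+1}=y^t-\eta(w^t+r^t),\quad
z^t-z^{t-1}=-\eta(\hat w^t+d^{t-1}+r^{t-1}).
\end{equation}
For a sequence $v$, let $[v]_n:=(\sum_{t=1}^n\E\nm{v^t}^2)^{1/2}$.
Let $M_n:=(\sum_{t=1}^n\E\nm{z^t-z^{t-1}}^2)^{1/2}$.
The first estimate follows the pattern of \cite[Lemma~2.1]{TN}.

\begin{lemma}\label{le:outer}
Let Assumption~\ref{as:A} hold, together with one of the following conditions.
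\begin{itemize}
\item[(a)] Each $r^t$ has mean zero given the history before iteration $t$, and $[r]_n\le\frac14LM_n$ for all $n\le N$.
\item[(b)] $[r]_n\le\frac1{4\sqrt N}LM_n$ for all $n\le N$.
\end{itemize}
Then $[w]_N^2\le500L^2R^2$.
\end{lemma}

\begin{proof}
We first check integrability.
Let $z=J_{\eta T}v$, $s:=\nm{z-\xs}$ and $c:=\nm{v-\xs+\eta G\xs}$.
Since $\rho\le\eta/8$, Assumption~\ref{as:A} gives $\frac34s^2-cs\le\frac18(\frac54s+c)^2$, and hence $s\le4c$.
By induction, all the vectors above have finite second moments.

From $d^t=Gz^t-Gz^{t-1}-r^{t-1}$ we get $[d]_n\le\frac54LM_n$.
The last identity in \eqref{eq:rep} then gives $LM_n\le\frac14[\hat w]_n+\frac38LM_n$.
Therefore
\begin{equation}\label{eq:norms}
LM_n\le\tfrac25[\hat w]_n,\quad[d]_n\le\tfrac12[\hat w]_n,\quad
[r]_n\le\tfrac1{10}[\hat w]_n,\quad[w]_n\le\tfrac32[\hat w]_n.
\end{equation}
The first identity in \eqref{eq:rep} and Assumption~\ref{as:A}(b) yield
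\begin{equation}\label{eq:step}
\begin{aligned}
\nm{y^t-\eta w^t-\xs}^2
&=\nm{y^t-\xs}^2-2\eta\ip{w^t,z^t-\xs}-\eta^2\nm{\hat w^t}^2+\eta^2\nm{d^t}^2\\
&\le\nm{y^t-\xs}^2-\eta^2\big(\nm{\hat w^t}^2-\nm{d^t}^2-\tfrac14\nm{w^t}^2\big).
\end{aligned}
\end{equation}

In case (a), $\E\nm{y^{t+1}-\xs}^2=\E\nm{y^t-\eta w^t-\xs}^2+\eta^2\E\nm{r^t}^2$.
Sum over $t$, and use \eqref{eq:norms} with $1-\frac14-\frac9{16}-\frac1{100}\ge\frac16$.
This gives $\eta^2[\hat w]_N^2\le6R^2$.

In case (b), use $\nm{y^{t+1}-\xs}^2\le\nm{y^t-\eta w^t-\xs}^2-2\eta\ip{r^t,y^{t+1}-\xs}$.
Let $Y^2:=\max_{t\le N+1}\E\nm{y^t-\xs}^2$.
Since $\sqrt N[r]_n\le\frac1{10}[\hat w]_n$, summation gives, for each $n\le N$,
\[
\E\nm{y^{n+1}-\xs}^2+\tfrac{\eta^2}6[\hat w]_n^2
\le R^2+\tfrac\eta5[\hat w]_nY
\le R^2+\tfrac{\eta^2}{12}[\hat w]_n^2+\tfrac3{25}Y^2 .
\]
Thus $Y^2\le\frac{25}{22}R^2$ and $\eta^2[\hat w]_N^2\le\frac{150}{11}R^2$.

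In both cases, $[w]_N^2\le36L^2\eta^2[\hat w]_N^2\le500L^2R^2$.
\end{proof}

The second estimate measures the effect of moving slowly and then resting.

\begin{lemma}\label{le:budget}
Let $D_t:=\E\Delta_{k_t}$ and $u:=\kappa m$.
Suppose that each reading step ends almost surely.
Then every $(\kappa,\Theta)$-estimator satisfies
\[
\sum_{t=1}^nD_t\le\frac{2\kappa\Theta M_n^2}{u(e^u-1)}\qquad(n\le N).
\]
\end{lemma}

\begin{proof}
During a reading step, the movement terms in \eqref{eq:V} vanish and $\Delta_k$ is a nonnegative supermartingale.
So its mean at the end of iteration $t-1$ is at most $D_{t-1}$, where $D_0:=0$.
The movement terms of iteration $t$ add up to $\frac{2\Theta}m\nm{z^t-z^{t-1}}^2$.
All of them enter at least $m$ calls before $k_t$.
Hence $D_t\le e^{-u}\big(D_{t-1}+\frac{2\Theta}m\E\nm{z^t-z^{t-1}}^2\big)$.
Summing over $t$ proves the claim.
\end{proof}

\section{Variance-Reduced FRBS Methods with Arbitrary Bias}\label{sec:upper}

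\subsection{Three reading rules}
Fix an iteration $t$, and let $s_j:=\widetilde S^{k_t+j}$ for $j\ge0$.
These calls repeat the query $z^t$, so $s_j=Gz^t+e_j$ with $e_j:=e^{k_t+j}$.

\hd{a}{The random pause}
After seeing $s_0$, make another call with probability $q:=\min\{1,\kappa m\}$.
After each further call, continue with probability $1-\kappa/2$.
Let $\nu$ be the number of extra calls, and let $P_j:=\mathbb P(\nu\ge j)$.
Thus $P_0=1$ and $P_j=q(1-\kappa/2)^{j-1}$ for $j\ge1$.
Set
\begin{equation}\label{eq:RP}
g^t:=s_0+\sum_{j=1}^{\nu}\frac{s_j-s_{j-1}}{P_j}. \tag{RP}
\end{equation}

\begin{lemma}\label{le:pause}
For every $(\kappa,\Theta)$-estimator, the error $r^t$ of \eqref{eq:RP} has mean zero given the history before iteration $t$.
Moreover, $\E\nm{r^t}^2\le2D_t/q$ and $\E\nu\le2m$.
\end{lemma}

\begin{proof}
Let $\pi_j:=\mathbf 1_{\{\nu\ge j\}}/P_j$, and put $e_j:=0$ for $j>\nu$.
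Summation by parts gives
\begin{equation}\label{eq:mart}
r^t=\sum_{j\ge0}(\pi_j-\pi_{j+1})e_j .
\end{equation}
The coin that decides $\pi_{j+1}$ is tossed after $e_j$ and $\Delta_{k_t+j}$ are fixed.
Given the past, on $\{\nu\ge j\}$, the factor $\pi_j-\pi_{j+1}$ has mean zero and variance $P_j^{-1}(P_{j+1}^{-1}-P_j^{-1})$.
So the terms of \eqref{eq:mart} are martingale differences, however the estimator chooses its errors.

By \eqref{eq:V}, the independence of the coins, and induction on $j$,
\[
\E\big[\mathbf 1_{\{\nu\ge j\}}\nm{e_j}^2\big]\le
\E\big[\mathbf 1_{\{\nu\ge j\}}\Delta_{k_t+j}\big]\le P_j(1-\kappa)^jD_t .
\]
The second moments of the terms of \eqref{eq:mart} therefore add up to at most
\[
D_t\sum_{j\ge0}(1-\kappa)^j\Big(\frac1{P_{j+1}}-\frac1{P_j}\Big)
=D_t\Big(\frac1q-1+\frac{1-\kappa}q\Big)\le\frac{2D_t}q .
\]
Here $D_t$ is finite, by the induction at the start of the proof of Lemma~\ref{le:outer}.
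Hence \eqref{eq:mart} converges in $L^2$, which proves the first two claims.
Finally, $\E\nu=\sum_{j\ge1}P_j=2q/\kappa\le2m$.
\end{proof}

\hd{b}{The plain reading}
This deterministic rule makes no extra calls:
\begin{equation}\label{eq:PR}
g^t:=s_0. \tag{PR}
\end{equation}

\hd{c}{The filtered average}
If \eqref{eq:M} holds, the bias can be removed without coins.
Make $m$ extra calls and set
\begin{equation}\label{eq:FA}
g^t:=\frac1{\tau m}\sum_{j=1}^m\big(s_j-(1-\tau)s_{j-1}\big). \tag{FA}
\end{equation}

\subsection{Convergence analysis of PFRBS}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:A} hold, let $0<\epsilon\le LR$, and consider one of the following cases.
\begin{itemize}
\item[(a)] Any $(\kappa,\Theta)$-estimator, the rule \eqref{eq:RP}, and $\Lambda:=\Lambda_{\rm r}$.
\item[(b)] Any $(\kappa,\Theta)$-estimator, the rule \eqref{eq:PR}, and $\Lambda:=\Lambda_{\rm d}$.
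\item[(c)] A $\tau$-mean-reverting $(\kappa,\Theta)$-estimator with $\tau\ge\kappa$, the rule \eqref{eq:FA}, and $\Lambda:=\tau^{-1/3}\Lambda_{\rm u}$.
\end{itemize}
Run \eqref{eq:alg} with $N:=\lceil500L^2R^2/\epsilon^2\rceil$ and $m:=\lceil\frac3\kappa\ln(1+130\kappa\Lambda)\rceil$.
Then $\E\nm{G\bar x+\bar\xi}^2\le\epsilon^2$.
The method evaluates $N$ resolvents and makes $\Oc(L^2R^2\epsilon^{-2}\Mc(\Lambda))$ calls in expectation.
\end{theorem}

\begin{proof}
An iteration makes at most $4m+1\lesssim\Mc(\Lambda)$ calls in expectation.
Since $\E\nm{G\bar x+\bar\xi}^2=[w]_N^2/N$, it suffices to verify a hypothesis of Lemma~\ref{le:outer}.

Let $u:=\kappa m$ and $\varphi:=e^{u/3}-1\ge130\kappa\Lambda$.
We have $\varphi\le u$ if $u\le1$, and $\max\{\varphi^2,\varphi^3\}\le e^u-1$ always.
Hence
\begin{equation}\label{eq:phi}
\varphi^3\le u\min\{1,u\}(e^u-1),\qquad\varphi^2\le u(e^u-1).
\end{equation}

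(a) Lemmas~\ref{le:budget} and~\ref{le:pause} and \eqref{eq:phi} give $[r]_n^2\le4\kappa\Theta M_n^2/\varphi^3$.
As $(\kappa\Lambda)^3=\kappa\Theta/L^2$, Lemma~\ref{le:outer}(a) applies.

(b) Here $\E\nm{r^t}^2\le D_t$, so $[r]_n^2\le2\kappa\Theta M_n^2/\varphi^2\le2\epsilon^2M_n^2/(130R)^2$.
As $N\le501L^2R^2/\epsilon^2$ and $32\cdot501<130^2$, Lemma~\ref{le:outer}(b) applies.

(c) By \eqref{eq:M}, the vectors $\zeta^k:=e^k-(1-\tau)e^{k-1}$ are martingale differences.
Also $r^t=\frac1{\tau m}\sum_{j=1}^m\zeta^{k_t+j}$, so $r^t$ has conditional mean zero.
Since $\E\nm{\zeta^k}^2=\E\nm{e^k}^2-(1-\tau)^2\E\nm{e^{k-1}}^2$, we have, for $1\le k'\le k''$,
\begin{equation}\label{eq:zeta}
\sum_{k=k'}^{k''}\E\nm{\zeta^k}^2\le\E\Delta_{k''}+2\tau\sum_{k=k'}^{k''}\E\Delta_k .
\end{equation}
If $u\ge1$, then $\tau m\ge1$.
Applied to one reading step, \eqref{eq:zeta} gives $\E\nm{r^t}^2\le3D_t/(\tau m)$.
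Lemma~\ref{le:budget} then gives $[r]_n^2\le6\kappa^2\Theta M_n^2/(\tau u^2(e^u-1))$.

If $u<1$, apply \eqref{eq:zeta} to all calls of the first $n$ iterations.
Put $V:=2\Theta M_n^2/m$.
By \eqref{eq:V}, these calls satisfy $\E\Delta_k\le V$ and $\sum_k\E\Delta_k\le V/\kappa$.
So the right side of \eqref{eq:zeta} is at most $3\tau V/\kappa$, and $[r]_n^2\le6\kappa^2\Theta M_n^2/(\tau u^3)$.

In both cases, $[r]_n^2\le6\kappa^2\Theta M_n^2/(\tau\varphi^3)$.
As $(\kappa\Lambda)^3=\kappa^2\Theta/(\tau L^2)$, Lemma~\ref{le:outer}(a) applies.
\end{proof}

When $\Theta\lesssim\kappa^2L^2$, case (a) has $m=\Oc(1)$.
The method then runs FRBS at a constant number of calls per step.
About once in $1/\kappa$ steps, it pauses for about $1/\kappa$ calls.
The estimator must commit to each error before it knows whether a pause follows.

\subsection{Oracle complexity of PFRBS with concrete estimators}
In parts (b) and (c) below, $\beta=0$ and $G=A+B$, where $A$ is evaluated exactly and $B$ is $L_B$-Lipschitz continuous.
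Neither of these two estimators satisfies \eqref{eq:M} in general.

\begin{corollary}\label{co:ex}
The method of Theorem~\ref{th:upper}(a) has the following expected costs.
\begin{itemize}
\item[(a)] \emph{(SARAH)} Let $G=\frac1n\sum_{i=1}^nG_i$, where $n\ge8$ and $\frac1n\sum_i\nm{G_ix-G_iy}^2\le L^2\nm{x-y}^2$.
Use the loopless SARAH estimator of \cite{TN} with any batch size $b\le n^{2/3}$ and exact restarts with probability $b/n$.
The cost is $\Oc(n+n^{2/3}L^2R^2\epsilon^{-2})$ evaluations of the $G_i$.
\item[(b)] \emph{(Compression, as in \cite{EF21})} Let $\nm{\mathcal Cv-v}^2\le(1-\alpha)\nm v^2$ for all $v$, where $\alpha\in(0,1]$.
Let $\widetilde S^k=Ax^k+\widetilde B^k$, with $\widetilde B^0=Bx^0$ and $\widetilde B^k=\widetilde B^{k-1}+\mathcal C(Bx^k-\widetilde B^{k-1})$.
The cost is $\Oc([1+\alpha^{-1}(L_B/L)^{2/3}]L^2R^2\epsilon^{-2})$ calls.
\item[(c)] \emph{(Delays)} Let $\widetilde S^k=Ax^k+Bx^{k-h_k}$, with arbitrary delays $0\le h_k\le\min\{h,k\}$ for an integer $h\ge1$.
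The cost is $\Oc([1+h(L_B/L)^{2/3}]L^2R^2\epsilon^{-2})$ calls.
\end{itemize}
\end{corollary}

\begin{proof}
We identify $(\kappa,\Theta)$ and use $\Mc(\Lambda_{\rm r})\le1+\Lambda_{\rm r}$.

(a) By \cite[Lemma~4.1]{TN}, whose proof holds for any adapted queries, \eqref{eq:V} holds with $\kappa=b/n$ and $\Theta=8L^2/b$.
Thus $\Lambda_{\rm r}=2n^{2/3}/b$.
Each call after the first has conditional expected cost $\Oc(b)$.

(b) Young's inequality gives $\nm{e^k}^2\le(1-\frac\alpha2)\nm{e^{k-1}}^2+\frac2\alpha L_B^2\nm{x^k-x^{k-1}}^2$.
Take $\kappa=\alpha/2$ and $\Theta=2L_B^2/\alpha$.

(c) We have $\nm{e^k}^2\le hL_B^2\sum_{j=0}^{h_k-1}\nm{x^{k-j}-x^{k-j-1}}^2$.
Take $\kappa=1/(2h)$, $\Theta=2hL_B^2$ and $\Delta_k=(1-\kappa)\Delta_{k-1}+\Theta\nm{x^k-x^{k-1}}^2$.
Then $\nm{e^k}^2\le\Delta_k$, because $(1-\kappa)^h\ge\frac12$.
\end{proof}

Part (a) lowers the factor $n^{3/4}$ obtained for this estimator in \cite{TN} to $n^{2/3}$, and it allows $b=1$.

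\section{Lower Bounds for Unbiased and Biased Estimators}\label{sec:lower}
Throughout this section, $T=0$ and $x^0=0$.
We first work in normalized units.
Fix $\theta:=\Theta/L^2$ and an integer $P\ge2/\kappa$.
Call $G$ \emph{admissible} if it is $\bar L$-Lipschitz continuous and has a Minty solution of norm at most $6\sqrt P$.
Here $\bar L\ge15$ is a large enough absolute constant.
All our estimators use
\begin{equation}\label{eq:Delta}
\Delta_k:=(1-\kappa)\Delta_{k-1}+\theta\nm{x^k-x^{k-1}}^2 .
\end{equation}
If the queries from call $k$ to call $k+h$ form a path of length at least $\lambda$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:travel}
\Delta_{k+h}\ge(1-\kappa)^h\big(\Delta_k+\theta\lambda^2/h\big).
\end{equation}
Note also that $1-\kappa\ge e^{-2\kappa}$.
If a method stops early, we let it repeat its last query.

\subsection{Randomized methods}
The hard operator alternates between corridors and traps.
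A corridor forces the method to travel, which makes $\Delta_k$ large.
A trap has large residuals, and its exit is shown only by a small component that the estimator can hide.
The trap is given by the next lemma, proved in Appendix~\ref{ap:trap}.
For $v\in\R^n$, let $\mathrm{pr}(v):=\max\{i:v_i>1\}$, with $\max\emptyset:=0$.

\begin{lemma}\label{le:trap}
There is an absolute constant $L_0$ such that, for each $n\ge2$, some $L_0$-Lipschitz mapping $F:\R^n\to\R^n$ has the following properties.
\begin{itemize}
\item[(a)] $\nm{Fv}\le1$ and $\ip{Fv,v}\ge-2$ for all $v$.
\item[(b)] $Fv$ depends only on $(v-\mathbf 1)_+$, and $(Fv)_i=0$ for $i>\mathrm{pr}(v)+3$.
\item[(c)] $\nm{Fv}\ge\frac1{120}$ whenever $v_n\le1$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{pr:rand}
Let $\Lambda$ be $\Lambda_{\rm r}$ or $\Lambda_{\rm u}$.
There are an integer $K\gtrsim P\Mc(\Lambda)$, a random admissible $G$, and a $(\kappa,\theta)$-estimator for $G$ with the following property.
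For every method, with probability at least $\frac34$, we have $\nm{Gx^k}\ge\frac1{480}$ for all $k<K$.
The estimator is unbiased in the case $\Lambda=\Lambda_{\rm u}$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.}
Let $\ell:=1$ if $\Lambda\le1$, and $\ell:=\lceil1/(\kappa\Lambda)\rceil$ otherwise.
Then $\ell\le2/\kappa\le P$.
Set
\[
J:=\lfloor P/\ell\rfloor,\qquad
h_0:=\frac1{3\kappa}\ln\Big(1+\frac{(\kappa\Lambda\ell)^3}{256}\Big),\qquad
K:=\Big\lceil\frac J2\max\{\ell,h_0\}\Big\rceil .
\]
Thus $K\ge\frac P4\max\{1,h_0/\ell\}$.
If $\Lambda\le1$, then $\Mc(\Lambda)\le2$.
If $1<\Lambda\le1/\kappa$, then $h_0\gtrsim1/\kappa$ and $\ell\le2/(\kappa\Lambda)$, so $h_0/\ell\gtrsim\Lambda$.
If $\Lambda>1/\kappa$, then $\ell=1$ and $h_0\gtrsim\kappa^{-1}\ln(1+\kappa\Lambda)$.
In every case, $K\gtrsim P\Mc(\Lambda)$.

\smallskip
\emph{Step 2: the operator.}
Let $n:=3K$, $i_j:=j(\ell+1)$ and $I:=i_J$.
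We use variables $a\in\R^I$ and $v^1,\dots,v^J\in\R^n$, of total dimension $D:=I+Jn$.
The coordinate $a_{i_j}$ is called \emph{key $j$}.
With $a_0:=2$, put
\[
c_i:=\min\{1,(a_{i-1}-1)_+\}\cdot\min\{1,(3-a_i)_+\}.
\]
Define $H:\R^D\to\R^D$ by its components:
\[
H_{a_i}:=-c_i\ \text{ if $a_i$ is not a key},\qquad
H_{a_{i_j}}:=-c_{i_j}/\sqrt\ell,\qquad H_{v^j}:=c_{i_j}Fv^j .
\]
This mapping is $(L_0+4)$-Lipschitz continuous.
It depends on each coordinate $s$ only through $(s-1)_+$.
With $\bar R:=6\sqrt P$, we have $\nm H^2\le J(\ell+2)\le\bar R^2$.

Let $a^\star_i:=3+2\sqrt\ell$ at the keys and $a^\star_i:=3$ elsewhere.
Then $H(a^\star,0)=0$ and $\nm{a^\star}^2\le34J\ell\le\bar R^2$.
Moreover, $\ip{H(a,v),(a-a^\star,v)}\ge0$.
Indeed, $c_i>0$ forces $a_i<3$, so each coordinate $a_i$ other than a key contributes a nonnegative term.
Key $j$ and $v^j$ together contribute at least $c_{i_j}(2+\ip{Fv^j,v^j})\ge0$.

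If $a_I\le2$, the first index $i\ge1$ with $a_i\le2$ has $c_i=1$.
Lemma~\ref{le:trap}(c) therefore gives
\begin{equation}\label{eq:large}
\nm{H(a,v)}\ge\tfrac1{120}\qquad\text{if $a_I\le2$ and $v^j_n\le1$ for all $j$.}
\end{equation}

Let $p:=D+128KD\bar R^2$.
Let the columns of $U\in\R^{p\times D}$ be distinct standard basis vectors, chosen uniformly at random.
Let $\Pi$ be the projection onto the ball of radius $2\bar R$ about $0$.
Define
\[
Gx:=UH(U^\top\Pi x)+x-\Pi x,\qquad\xs:=U(a^\star,0).
\]
Write $\omega:=x-\Pi x$.
The Minty property of $H$ gives $\ip{Gx,\Pi x-\xs}\ge\ip{\omega,\Pi x-\xs}\ge\bar R\nm\omega$.
Also $\ip{Gx,\omega}\ge-\bar R\nm\omega$.
Adding these shows that $\xs$ is a Minty solution, so $G$ is admissible once $\bar L\ge L_0+5$.
The first inequality also gives $\nm\omega\le3\nm{Gx}$, and hence
\begin{equation}\label{eq:GH}
\nm{H(U^\top\Pi x)}\le4\nm{Gx}.
\end{equation}

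\smallskip
\emph{Step 3: the estimator.}
Let $H^k:=H(U^\top\Pi x^k)$ and $\Sigma^k:=(1+\beta)H^k-\beta H^{k-1}$.
Then $S^k$ equals $U\Sigma^k$ plus a vector that depends only on the queries.
The estimator passes through stages $1,\dots,J$ and is exact afterwards.
In stage $j$, it alters only the entry $b_k$ of $\Sigma^k$ at key $j$.
Note that $b_k^2\le4/\ell$.
If $b_k=0$, it answers exactly and the stage continues.
Otherwise it acts as follows.
\begin{itemize}
\item \emph{Case $\Lambda=\Lambda_{\rm r}$.}
If $b_k^2\le\Delta_k$, it replaces $b_k$ by $0$.
If not, it keeps $b_k$ and ends the stage.
\item \emph{Case $\Lambda=\Lambda_{\rm u}$.}
With probability $q_k:=b_k^2/(b_k^2+\Delta_k)$, it replaces $b_k$ by $b_k/q_k$ and ends the stage.
Otherwise it replaces $b_k$ by $0$.
\end{itemize}
In the first case, $\nm{e^k}^2\le\Delta_k$.
In the second, $\E_ke^k=0$ and $\E_k\nm{e^k}^2\le\Delta_k$.
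So \eqref{eq:V} holds.
Let $o_j$ be the call at which stage $j$ ends, and let $o_0:=0$.

\smallskip
\emph{Step 4: hidden coordinates cannot be guessed.}
A coordinate of $\R^D$ is \emph{revealed} after the first call at which its entry in the altered $\Sigma^k$ is nonzero.
A query $x^k$ is \emph{lucky} if some coordinate of $U^\top\Pi x^k$ that is not yet revealed exceeds $\frac12$.

Consider an auxiliary run with the same randomness, in which unrevealed coordinates are set to zero before $H$ is evaluated.
The two runs have the same queries up to and including the first lucky one.
The auxiliary run reads a column of $U$ only when its coordinate is revealed.
Given the past of that run, each unread column is thus uniform among at least $p-D$ basis vectors.
The vector $\Pi x^k$ has at most $16\bar R^2$ entries above $\frac12$.
So a lucky query occurs among the first $K$ with probability at most $16KD\bar R^2/(p-D)=\frac18$.

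\smallskip
\emph{Step 5: most stages are long.}
In this step we consider only calls before the first lucky query.
Let $f_i$ be the first call at which the coordinate $a_i$ of $U^\top\Pi x^k$ exceeds $1$, and let $f_0:=0$.
Before call $f_{i-1}$ we have $c_i=0$.
Hence $a_i$ is unrevealed, and at most $\frac12$, at every query up to and including $f_{i-1}$.
Whenever $f_i$ exists, it follows that
\begin{equation}\label{eq:link}
f_i>f_{i-1}\qquad\text{and}\qquad\nm{x^{f_i}-x^{f_{i-1}}}\ge\tfrac12 .
\end{equation}
We claim that key $j$ is not revealed before stage $j$ ends, so that $f_{i_j}\ge o_j$.
The inequality is trivial for $j=0$.
Inductively, the entry of $\Sigma^k$ at key $j$ can be nonzero only if $k\ge f_{i_j-1}>f_{i_{j-1}}\ge o_{j-1}$.
By then stage $j$ has begun, and the entry is erased until that stage ends.
This proves the claim.

Suppose that $b_k\ne0$ in stage $j$, and let $h:=k-o_{j-1}$.
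Apply \eqref{eq:link} to the $\ell$ indices strictly between $i_{j-1}$ and $i_j$.
We get $h\ge\ell$, and the path since call $o_{j-1}$ has length at least $\ell/2$.
By \eqref{eq:travel},
\begin{equation}\label{eq:ratio}
\frac{b_k^2}{\Delta_k}\le\frac{16he^{2\kappa h}}{\theta\ell^3}.
\end{equation}
Call stage $j$ \emph{short} if it ends before the first lucky query and $o_j-o_{j-1}<h_0$.
For $u:=\kappa h_0$, we have $\max\{u,u^2\}\le e^u-1$, and so
\[
\max\{u,u^2\}\,e^{2u}\le e^{3u}-1=(\kappa\Lambda\ell)^3/256 .
\]
If $\Lambda=\Lambda_{\rm r}$, then $(\kappa\Lambda)^3=\kappa\theta$.
The ratio \eqref{eq:ratio} is then at most $\frac1{16}$ for $h<h_0$, so no stage is short.
If $\Lambda=\Lambda_{\rm u}$, then $(\kappa\Lambda)^3=\kappa^2\theta$.
Since $q_k\le b_k^2/\Delta_k$, a given stage is short with probability at most $16h_0^2e^{2u}/(\theta\ell^3)\le\frac1{16}$.
By Markov's inequality, in both cases, at least $J/2$ stages are short with probability at most $\frac18$.

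\smallskip
\emph{Step 6: conclusion.}
With probability at least $\frac34$, none of the first $K$ queries is lucky and fewer than $J/2$ stages are short.
On this event, $o_J<K$ would give $o_J\ge\max\{J\ell,Jh_0/2\}>K-1$, which is impossible.
So key $J$ is unrevealed, and $a_I\le\frac12$ at every query $k<K$.
By Lemma~\ref{le:trap}(b) and induction, $\mathrm{pr}(v^j)\le3k<n$ at query $k$.
Now \eqref{eq:large} and \eqref{eq:GH} finish the proof.
\end{proof}

\subsection{Deterministic methods}
Against a deterministic method, we may choose the operator after seeing where the method has paused.
The answers are built from the Gaussian kernel.
The next lemma is proved in Appendix~\ref{ap:gauss}.

\begin{lemma}\label{le:gauss}
Let $x^0,\dots,x^{K-1}\in\R^{2K+1}$ arrive one at a time.
One can choose $\psi_k\in\R^{2K+1}$, knowing only $x^0,\dots,x^k$, so that for all $j,k<K$,
\[
\ip{\psi_j,\psi_k}=\exp\big(-\tfrac12\nm{x^j-x^k}^2\big)\qquad\text{and}\qquad\ip{\psi_k,x^k}\le2 .
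\]
\end{lemma}

\begin{proposition}\label{pr:det}
Let $K:=\big\lfloor P\max\{1,\frac1{2\kappa}\ln(1+\frac14\sqrt{\kappa\theta P})\}\big\rfloor$.
For every deterministic method, there are an admissible $G$ on $\R^{2K+1}$ and a $(\kappa,\theta)$-estimator such that $\nm{Gx^k}\ge1$ for all $k<K$.
\end{proposition}

\begin{proof}
Answer each call $k<K$ by $-(1+\beta)\psi_k+\beta\psi_{k-1}$, where $\psi_{-1}:=\psi_0$.
This determines the queries, and hence the numbers $\Delta_k$ in \eqref{eq:Delta}.
We construct an operator for which these answers are valid.

\smallskip
\emph{Step 1: marking.}
Say that call $k<K$ is \emph{accurate} if $\Delta_k<8/P$.
Start with $y:=0$ and go through the accurate calls in order.
If $\ip{\psi_k,y}<\frac12$, mark the call and add $\psi_k$ to $y$.
Each mark increases $\nm y^2$ by less than $2$.
All products $\ip{\psi_j,\psi_k}$ are positive.
So the final $y$ satisfies $\ip{\psi_k,y}\ge0$ for all $k$, and $\ip{\psi_k,y}\ge\frac12$ for accurate $k$.
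Two marked calls $j<k$ satisfy $\ip{\psi_j,\psi_k}<\frac12$, and hence $\nm{x^j-x^k}>1$.

\smallskip
\emph{Step 2: there are at most $P$ marks.}
Suppose that $j_0<\dots<j_P$ are marked, and let $h_l:=j_l-j_{l-1}$.
By \eqref{eq:travel} and $(1-\kappa)^h\ge1-\kappa h$,
\[
\frac{\theta e^{-2\kappa h_l}}{h_l}\le\Delta_{j_l}-\Delta_{j_{l-1}}+\frac{8\kappa h_l}P .
\]
Sum over $l$.
The function $e^{-2\kappa h}/h$ is convex and decreasing, $\sum_lh_l\le K$, and $\kappa K\ge1$.
With $u:=\kappa K/P$, we obtain
\[
\frac{\kappa\theta Pe^{-2u}}u\le\frac{8(1+\kappa K)}P\le16u,
\qquad\text{that is,}\qquad ue^u\ge\tfrac14\sqrt{\kappa\theta P}.
\]
On the other hand, $K>P$, so the definition of $K$ gives $ue^u<e^{2u}-1\le\frac14\sqrt{\kappa\theta P}$.
This is a contradiction.
Therefore $\nm y^2\le2P$.

\smallskip
\emph{Step 3: the operator.}
Let $f$ be a unit vector orthogonal to all $x^k$ and $\psi_k$.
Set
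\[
\chi_k:=(1-2\ip{\psi_k,y})_+\in[0,1],\qquad
g_k:=-\psi_k-\frac{\chi_k}{\sqrt P}f,\qquad\xs:=4y+2\sqrt Pf .
\]
Then $\nm{\xs}^2\le36P$, $1\le\nm{g_k}\le\sqrt2$, and
\[
\ip{g_k,x^k-\xs}\ge-2+4\ip{\psi_k,y}+2\chi_k\ge0 .
\]
Since $\nm{\psi_j-\psi_k}\le\nm{x^j-x^k}$, we have $\nm{g_j-g_k}^2\le(1+8)\nm{x^j-x^k}^2$.
Also $\nm{x^k-\xs}\ge2$.
By Kirszbraun's theorem \cite{Kir}, a Lipschitz mapping between subsets of Euclidean spaces extends with the same constant.
So some $3$-Lipschitz mapping $\widehat G$ on $\R^{2K+1}$ satisfies $\widehat Gx^k=g_k$ and $\widehat G\xs=0$.

For $x\ne\xs$, let $\mathbf n(x):=(x-\xs)/\nm{x-\xs}$ and define
\[
Gx:=\widehat Gx+\big(-\ip{\widehat Gx,\mathbf n(x)}\big)_+\mathbf n(x),\qquad G\xs:=0 .
\]
Thus $Gx$ is the projection of $\widehat Gx$ onto the half-space $\{g:\ip{g,x-\xs}\ge0\}$.
Hence $\xs$ is a Minty solution and $Gx^k=g_k$.
Projections are nonexpansive, so for $x,x'\ne\xs$,
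\[
\nm{Gx-Gx'}\le3\nm{x-x'}+2\nm{\widehat Gx}\,\nm{\mathbf n(x)-\mathbf n(x')}\le15\nm{x-x'}.
\]
Here we used $\nm{\widehat Gx}\le3\nm{x-\xs}$ and $\nm{\mathbf n(x)-\mathbf n(x')}\le2\nm{x-x'}/\nm{x-\xs}$.
Since also $\nm{Gx}\le3\nm{x-\xs}$, the operator $G$ is admissible.

\smallskip
\emph{Step 4: the answers are valid.}
For this $G$, the error at call $k$ is $e^k=((1+\beta)\chi_k-\beta\chi_{k-1})f/\sqrt P$, where $\chi_{-1}:=\chi_0$.
Thus $\nm{e^k}^2\le4/P$.
If $\Delta_k<4/P$, then $\Delta_{k-1}\le2\Delta_k<8/P$.
In that case $\chi_k=\chi_{k-1}=0$ by Step 1, and $e^k=0$.
Hence $\nm{e^k}^2\le\Delta_k$ always.
On every other query history, and from call $K$ on, let the estimator answer exactly.
\end{proof}

\subsection{The optimal oracle complexity}

\begin{theorem}\label{th:lower}
There is an absolute constant $C_0\ge1$ such that the following holds whenever $L^2R^2/\epsilon^2\ge C_0/\kappa$.
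The smallest complexity of a method that solves a given class is
\[
\asymp\ \frac{L^2R^2}{\epsilon^2}\Big[1+\frac1\kappa\ln(1+\kappa\Lambda)\Big],
\]
where:
\begin{itemize}
\item[(a)] $\Lambda=\Lambda_{\rm u}$ for unbiased $(\kappa,\Theta)$-estimators, with deterministic or randomized methods;
\item[(b)] $\Lambda=\Lambda_{\rm r}$ for all $(\kappa,\Theta)$-estimators, with randomized methods;
\item[(c)] $\Lambda=\Lambda_{\rm d}$ for all $(\kappa,\Theta)$-estimators, with deterministic methods.
\end{itemize}
The lower bounds already hold for $T=0$ and $\rho=0$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{th:upper}, with $\tau=1$ for (a).

For the lower bounds, let $s:=960\bar L\epsilon/L$ and $P:=\lfloor R^2/(36s^2)\rfloor$.
If $C_0$ is large enough, then $P\ge2/\kappa$ and $P\asymp L^2R^2/\epsilon^2$.
Replace an admissible $G$ by $x\mapsto960\epsilon\,G(x/s)$, and rescale its estimator in the same way.
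The new problem satisfies Assumption~\ref{as:A} with $\rho=0$.
The new estimator satisfies \eqref{eq:V} with movement constant $\theta L^2/\bar L^2\le\Theta$.

Let $K$ be given by Proposition~\ref{pr:rand} in cases (a) and (b), and by Proposition~\ref{pr:det} in case (c).
Since $\sqrt{\kappa\theta P}\asymp\kappa\Lambda_{\rm d}$, we have $K\gtrsim P\Mc(\Lambda)$ in all three cases.
With probability at least $\frac34$, the first $K$ queries have residual at least $2\epsilon$.
A method that solves the class outputs such a point with probability at most $\frac14$, by Markov's inequality.
So it makes more than $K$ calls with probability at least $\frac12$.
For some realization of $G$, its expected number of calls is at least $K/2$.
\end{proof}

\begin{remark}\label{re:delta}
Without \eqref{eq:M}, a persistent additive term in \eqref{eq:V} rules out arbitrary accuracy.
Suppose that a constant $\delta$ is added to the right side of \eqref{eq:V}.
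In the proof of Proposition~\ref{pr:rand}, take the biased estimator with $J=1$ and $\ell=P$, and let $K$ be arbitrary.
After rescaling, $b_k^2\le C\epsilon^4/(L^2R^2)$ for an absolute constant $C$.
If $\delta$ is at least this large, the single stage never ends.
Steps 4 and 6 then show that no method has finite complexity.
\end{remark}

\appendix
\section{Appendix: The Proof of Technical Results in Section~\ref{sec:lower}}

\subsection{The proof of Lemma~\ref{le:trap} --- The trap}\label{ap:trap}
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis.
Let $\gamma:\R\to\R^n$ be the piecewise linear path with $\gamma(i)=\mathbf e_i$, constant on $(-\infty,1]$ and on $[n,\infty)$.
Let $\Gamma$ be its image, and let $d(u):=\mathrm{dist}(u,\Gamma)$.
For $d(u)<\frac18$, put
\[
\mu_i:=(u_i-\tfrac14)_+,\qquad\vartheta(u):=\frac{\sum_ii\mu_i}{\sum_i\mu_i}.
\]
Suppose that a point of $\Gamma$ nearest to $u$ lies in $[\mathbf e_l,\mathbf e_{l+1}]$.
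In a neighborhood of $u$, only $\mu_l$ and $\mu_{l+1}$ can be nonzero, and their sum exceeds $\frac18$.
There $\vartheta=l+\mu_{l+1}/(\mu_l+\mu_{l+1})$, so $\vartheta$ is locally $8$-Lipschitz.
Moreover, an index $i$ of a largest entry of $u$ satisfies
\begin{equation}\label{eq:peak}
u_i>\tfrac38\qquad\text{and}\qquad|i-\vartheta(u)|<1 .
\end{equation}
Writing $d=d(u)$ and $\vartheta=\vartheta(u)$, define
\[
Q(u):=\begin{cases}
\gamma(\vartheta+3-120d), & d\le\frac1{20},\\[2pt]
(2-20d)\,\gamma(\vartheta-3)+(20d-1)\,\mathbf e_1, & \frac1{20}\le d\le\frac1{10},\\[2pt]
\mathbf e_1, & d\ge\frac1{10}.
\end{cases}
\]
The formulas agree where they overlap.
On each of the open sets $\{d<\frac18\}$ and $\{d>\frac1{10}\}$, the mapping $Q$ is locally Lipschitz with an absolute constant.
Hence it is Lipschitz on $\R^n$ with an absolute constant.
Its values are probability vectors.

We claim that $\nm{u-Q(u)}\ge\frac1{120}$ whenever $u_n=0$.
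Let $i$ be as in \eqref{eq:peak} when $d<\frac18$.
\begin{itemize}
\item If $d<\frac1{120}$, then $Q(u)=\gamma(t)$ with $t>\vartheta+2>i+1$.
Since $i<n$, we get $Q(u)_i=0$, and \eqref{eq:peak} gives the claim.
\item If $\frac1{20}<d<\frac1{10}$ and $\vartheta>4$, then $i>3$ and $\vartheta-3<i-2$.
Again $Q(u)_i=0$.
\item In all other cases, $Q(u)\in\Gamma$ and $d\ge\frac1{120}$.
\end{itemize}

Now let $u:=(v-\mathbf 1)_+$, and let $Fv$ be the projection of $u-Q(u)$ onto the unit ball.
Then $F$ is Lipschitz with an absolute constant, and the claim gives (c).
Part (b) holds because $\vartheta(u)\le\mathrm{pr}(v)$ wherever $\vartheta$ is defined.
Finally, $\ip{u,v}\ge\nm u^2$ and $\ip{Q(u),v}\le\max_iv_i\le1+\nm u$.
So $\ip{u-Q(u),v}\ge\nm u^2-\nm u-1\ge-2$.
The projection multiplies this by a number in $(0,1]$, which proves (a). \qed

\subsection{The proof of Lemma~\ref{le:gauss} --- The Gaussian answers}\label{ap:gauss}
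The kernel $\mathcal K(x,x'):=\exp(-\frac12\nm{x-x'}^2)$ is positive semidefinite.
When $x^k$ arrives, choose a unit vector $f_k$ orthogonal to $x^0,\dots,x^k$ and to $f_0,\dots,f_{k-1}$.
One step of the Cholesky factorization gives
\[
\psi_k\in\mathrm{span}\{\psi_0,\dots,\psi_{k-1}\}+\R f_k
\qquad\text{with}\qquad\ip{\psi_j,\psi_k}=\mathcal K(x^j,x^k)\quad(j\le k).
\]
If $\psi_j$ has no component along $f_j$, then neither has any later $\psi_k$.
Hence, for $i\le k$, the projections of $\psi_k$ onto $\mathrm{span}\{f_0,\dots,f_i\}$ and onto $\mathrm{span}\{\psi_0,\dots,\psi_i\}$ coincide.

Fix $k$.
For $0\le i\le k$, put
\[
c_i:=\ip{\psi_k,f_i},\qquad a_i:=\ip{x^k,f_i},\qquad
s_i:=\sum_{j=0}^ic_j^2,\qquad t_i:=\sum_{j=i}^ka_j^2 .
\]
Let $x'$ be the projection of $x^k$ onto $\mathrm{span}\{x^0,\dots,x^i\}$.
The vectors $f_i,\dots,f_k$ are orthogonal to this span, so $\nm{x^k-x'}^2\ge t_i$.
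For $j\le i$, Pythagoras' theorem gives $\mathcal K(x^k,x^j)=\mathcal K(x^k,x')\,\mathcal K(x',x^j)$.
For any $\psi=\sum_{j\le i}\lambda_j\psi_j$, the Cauchy--Schwarz inequality for $\mathcal K$ now yields
\[
|\ip{\psi_k,\psi}|=\mathcal K(x^k,x')\,\Big|\sum_{j\le i}\lambda_j\mathcal K(x',x^j)\Big|\le e^{-t_i/2}\nm\psi .
\]
Hence $\sqrt{s_i}\le e^{-t_i/2}$.
Summing over the indices with $c_i\ne0$, and using $s_k=1$, we conclude that
\[
\ip{\psi_k,x^k}^2\le\sum_i\frac{c_i^2}{\sqrt{s_i}}\cdot\sum_ia_i^2e^{-t_i/2}
\le\int_0^1\frac{ds}{\sqrt s}\cdot\int_0^\infty e^{-t/2}\,dt=4 .
\]
This proves the lemma. \qed

\end{document}
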